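# How Group Separation Limits Estimation of a Symmetric Unimodal Error Density in Mixture Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bounded symmetric unimodal density can be estimated at the rate $n^{-1/3}$. We ask whether this rate can be attained uniformly for the error density of a mixture regression with known weights and bounded, nondegenerate covariates. For two groups with constant unequal weights and an unknown separation between $D/2$ and $D\le 1$, we prove that the minimax $L_2$ risk has exact order
$$n^{-1/3}+\min\big(D^{2/5}n^{-1/10},\,D^{-1/2}n^{-1/4}\big).$$
The cube root rate is therefore lost as soon as $D\gg n^{-7/12}$, and the worst rate is $n^{-1/6}$. Unimodality is essential: for weights $(3/4,1/4)$, replacing it by bounded variation raises the worst-case risk to at least order $n^{-1/7}$. For every $k\ge2$ we give an identifiable $k$-group model with risk at least of order $n^{-1/(4k-2)}$. In contrast, for two groups with nonconstant logistic weights and covariates having a density, $n^{-1/3}$ is attainable with no separation condition.

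*Key words and phrases:* Characteristic function, linear regression, minimax lower bound, mixture model, symmetric density, unimodal density.

## 1 Introduction

In a mixture regression, the error density describes the variation that remains within a subgroup. In this paper we study how well it can be estimated when group memberships are unobserved and group effects are unknown.

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)\in\mathbb R\times\mathbb R^d$, with conditional density
$$g_{\theta,f}(y\mid x)=\sum_{j=1}^k\delta_j(x)f(y-\beta^Tx-\alpha_j),\qquad \theta=(\beta,\alpha).\tag{1}$$
The weights $\delta_j$ are known, and $f$ is symmetric about zero and unimodal. This model was proposed in *Semiparametric mixture regression under a symmetric unimodal error distribution* (2018), cited below as SMR. Lemma 2 and Theorem 3 of SMR assert that, at a fixed parameter and under regularity conditions, the maximum likelihood estimator of $f$ has rate $n^{-1/3}$, both in $L_2$ and pointwise. We determine how far such statements can be made uniform, for any estimator.

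For mixtures without covariates, Bordes et al. (2006) and Hunter et al. (2007) proved that symmetry identifies two components with unequal weights. Butucea and Vandekerkhove (2014) obtained the pointwise rates of direct density estimation over Sobolev balls, with the locations kept apart. Balabdaoui and Doss (2018) obtained the $L_1$ rate $n^{-2/5}$ for a log-concave component, given root-$n$ estimators of the other parameters. In these results the unknown locations cost nothing in rate. Slow rates for nearly coincident components are known in parametric mixtures (Heinrich and Kahn, 2018; Manole and Ho, 2020). We know of no published result giving the risk for a nonparametric component as a function of the separation.

The obstruction we find is a ripple in $f$ whose wavelength is comparable to the separation. Two suitable separations transmit the ripple with opposite signs, so the data cannot reveal its sign. Unimodality limits this effect, because a ripple must sit on a slope of $f$, and a steep slope itself carries information about the separation. The balance between the two gives the rate in the abstract.

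Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 The method

Fix $M>0$. Let $\mathcal F$ be the set of even densities that are nonincreasing on $[0,\infty)$ and bounded by $M$. Let
$$\Theta=\{\theta:\ |\beta|\le1,\ |\alpha_j|\le 1,\ |\alpha_j-\alpha_l|\le1\text{ for all }j,l\}.$$
We write $\|\cdot\|$ and $\|\cdot\|_B$ for the Lebesgue $L_2$ norms on $\mathbb R$ and on $B$, and dots for derivatives. Put
$$F^*(\omega)=\int e^{i\omega t}F(t)\,dt,\qquad A_F(h)=\|F(\cdot+h)-F\|,\qquad A=A_f.$$
For constant weights, put $m_\alpha(\omega)=\sum_j\delta_je^{i\omega\alpha_j}$ and $g=\sum_j\delta_jf(\cdot-\alpha_j)$, so that $g^*=f^*m_\alpha$.

Constants in $\lesssim$ and $\asymp$ may depend on $M$, the weights and the law of $x$. They never depend on $n$, $\theta$, $f$ or the separation. The following condition is assumed throughout, with $d=0$ allowed.

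**Condition 1.** The support of $x$ is bounded, and its covariance matrix is nonsingular.

**Proposition 1.** *For any weights, there is an estimator $(\tilde\theta,\tilde f)\in\Theta\times\mathcal F$ such that*
$$\mathcal E^2=E_x\|g_{\tilde\theta,\tilde f}(\cdot\mid x)-g_{\theta,f}(\cdot\mid x)\|^2$$
*satisfies $E\mathcal E^2\lesssim n^{-2/3}$. If the weights are constant and $\delta_1>1/2$, then $\tilde g=\sum_j\delta_j\tilde f(\cdot-\tilde\alpha_j)$ satisfies*
$$\|\tilde g-g\|+A(|\tilde\beta-\beta|)\lesssim\mathcal E.\tag{2}$$

In the latter case $|m_\alpha|\ge2\delta_1-1$. If $\alpha$ were known, dividing $\tilde g^*$ by $m_\alpha$ would therefore recover $f$ at rate $n^{-1/3}$, uniformly.

### 2.1 A multiscale symmetry criterion

Let $k=2$, with constant weights, and write $\Delta=\alpha_2-\alpha_1$. For $0\le 2D_1\le D_2\le1$ with $D_2>0$, set
$$\Theta[D_1,D_2]=\{\theta\in\Theta:D_1\le|\Delta|\le D_2\}.$$
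Let $D$ be the point of $[D_1,D_2]$ nearest to $n^{-1/6}$. Define the frequency bands
$$B_j=[b_j,2b_j],\qquad b_j=2^jD^{-6/5}n^{-1/5},\qquad j\in\mathbb Z.$$

Split the sample into halves. As only constants are affected, we let each half have size $n$. Compute $(\tilde\beta,\tilde g)$ from the first half. From the second, compute
$$G_{\beta'}(\omega)=\frac1n\sum_l e^{i\omega(y_l-\beta'^Tx_l)},\qquad 
T_j(\theta')=\frac{\int_{B_j}\operatorname{Re}(\tilde g^*\bar m_{\alpha'})\operatorname{Im}(G_{\beta'}\bar m_{\alpha'})\,d\omega}{\|\tilde g^*\|_{B_j}},$$
with $0/0=0$. Let $\hat\theta$ minimize over $\Theta[D_1,D_2]$ the lower semicontinuous function
$$\begin{aligned}Q(\theta')={}&n^{1/3}A_{\tilde g}(|\beta'-\tilde\beta|)+n^{1/3}\|\operatorname{Im}(\tilde g^*\bar m_{\alpha'})\|\\&+n^{1/2}\sup_{b>0}b^{-1/2}\|\operatorname{Im}(G_{\beta'}\bar m_{\alpha'})\|_{[0,b]}+n^{1/2}\sup_{j\ge0}2^{-j/2}|T_j(\theta')|.\end{aligned}$$
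Our estimator is defined by
$$\hat f^*=\tilde g^*/m_{\hat\alpha}.\tag{3}$$
It may be replaced by a nearly closest element of $\mathcal F$ without changing its rate.

The idea of measuring asymmetry by an imaginary part is due to Butucea and Vandekerkhove (2014). The statistics $T_j$ direct this measurement at the sharp features found by the pilot estimator.

## 3 Theoretical results

For $\Theta'\subseteq\Theta$ and a class of densities $\mathcal F'$, let
$$R_n(\Theta',\mathcal F')=\inf_{\hat f}\sup_{(\theta,f)\in\Theta'\times\mathcal F'}\big(E\|\hat f-f\|^2\big)^{1/2},$$
where the infimum is over all estimators. Define $R_n^{t_0}$ in the same way with loss $|\hat f(t_0)-f(t_0)|$. All bounds are for sufficiently large $n$. We consider two kinds of weights.

**Condition 2.** $k=2$, and $(\delta_1,\delta_2)=(p,q)$ is constant with $p>q>0$.

**Condition 3.** $k=2$, $x$ has a Lebesgue density, and $\delta_1(x)=\{1+\exp(-\zeta_0-\zeta^Tx)\}^{-1}$ with $\zeta\ne0$.

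**Theorem 1.** *Let $\rho_n(s)=\min(s^{2/5}n^{-1/10},s^{-1/2}n^{-1/4})$. Under Conditions 1 and 2, uniformly in $0\le2D_1\le D_2\le1$ with $D_2>0$,*
$$R_n(\Theta[D_1,D_2],\mathcal F)\asymp n^{-1/3}+\max_{D_1\le s\le D_2}\rho_n(s),$$
*and the estimator (3) attains this rate. In particular, $R_n(\Theta,\mathcal F)\asymp n^{-1/6}$.*

For separations in $[s/2,s]$ there are thus three regimes.

| Separation | Minimax rate |
|---|---|
| $s\le n^{-7/12}$ | $n^{-1/3}$ |
| $n^{-7/12}\le s\le n^{-1/6}$ | $s^{2/5}n^{-1/10}$ |
| $n^{-1/6}\le s\le1$ | $s^{-1/2}n^{-1/4}$ |

For example, a separation of order only $n^{-1/2}$ already slows the rate to $n^{-3/10}$.

The next result shows that the loss also occurs pointwise, arbitrarily close to a normal density, and that it can grow with $k$. Fix a centered normal density $f_0\in\mathcal F$, a point $t_0\neq0$ and $\epsilon>0$, on which the constants may depend. Let $\mathcal N$ consist of the smooth $f\in\mathcal F$ with $\|f-f_0\|_\infty+\|\dot f-\dot f_0\|_\infty\le\epsilon$.

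**Theorem 2.** *Assume Condition 1.*

*(i) Under Condition 2, $R_n^{t_0}(\Theta,\mathcal N)\gtrsim n^{-1/6}$.*

*(ii) For every $k\ge2$ there are positive constant weights with $\delta_1>1/2$ such that (1) is identifiable on all of $\Theta\times\mathcal F$, but both $R_n(\Theta,\mathcal N)$ and $R_n^{t_0}(\Theta,\mathcal N)$ are $\gtrsim n^{-1/(4k-2)}$.*

In direct estimation on an interval, monotonicity and bounded variation lead to the same rate. Here they do not. Let $\mathcal V\supset\mathcal F$ be the set of even densities with total variation at most $2M$.

**Theorem 3.** *Under Conditions 1 and 2 with $p=3/4$, $R_n(\Theta,\mathcal V)\gtrsim n^{-1/7}$.*

Finally, weights of the form used in the simulations of SMR remove the obstruction.

**Theorem 4.** *Under Conditions 1 and 3, $R_n(\Theta,\mathcal F)\asymp n^{-1/3}$, and the estimator $\tilde f$ of Proposition 1 attains this rate.*

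## 4 Discussion

The lower bounds apply to every estimator, including maximum likelihood. They concern uniform performance and do not contradict asymptotics at a fixed parameter. Theorems 1 and 4 show that the dependence of the weights on the covariates can decide whether the cube root rate holds uniformly.

In the third regime of Theorem 1, the least favorable densities have spread of order $sn^{1/6}$. The class $\mathcal F$ permits this, and a tail restriction could improve the rate in that regime. We have not proved upper bounds matching Theorems 2 and 3. The estimator (3) uses $M$, $D_1$ and $D_2$, and we make no claim about adaptation or computational cost.

## A Appendix

### A.1 Two lemmas on unimodal densities

Every $f\in\mathcal F$ can be written almost everywhere as $\int1_{[-s,s]}\,d\nu(s)$, where $\nu$ is a positive measure on $(0,\infty)$ of mass at most $M$. For any integrable mixture $F$ of this form, $H_F=F*F$ is a mixture of centered trapezoids, so it is even and nonincreasing on $[0,\infty)$. Since $A_F(h)^2=2\{H_F(0)-H_F(h)\}$, the function $A_F$ is nondecreasing in $|h|$. It is also subadditive, and $A(h)^2\le2M^2|h|$. Put
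$$\Lambda(b)=\int_0^b\omega^2f^*(\omega)^2\,d\omega .$$

**Lemma 1.** *For $f\in\mathcal F$, $b>0$ and $a\ge1$, we have $\Lambda(b)\lesssim\min(b,b^3)$ and $\Lambda(ab)\lesssim a^3\Lambda(b)$. Moreover,*
$$\Lambda(b)\asymp J(b):=\sqrt{8\pi}\,b\iint e^{-b^2(s-t)^2/2}\big(1-e^{-2b^2st}\big)\,d\nu(s)\,d\nu(t).\tag{A.1}$$

The doubling bound is an analogue of Wiener's theorem on functions with nonnegative Fourier coefficients; see Shapiro (1975).

*Proof.* We have $|f^*|\le1$ and $\omega f^*(\omega)=2\int\sin(s\omega)\,d\nu(s)$, which gives the first bound. The same formula gives
$$J(b)=\int_{\mathbb R}\omega^2f^*(\omega)^2e^{-\omega^2/(2b^2)}\,d\omega\ge\Lambda(b).$$
By its definition, $J(ab)\le a^3J(b)$. Splitting the last integral at $|\omega|=3b$ yields
$$J(b)\le2\Lambda(3b)+e^{-27/8}J(2b)\le2\Lambda(3b)+J(b)/2.$$
Hence $J(b)\le27J(b/3)\le108\Lambda(b)$, and the remaining claims follow. ∎

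The next lemma is a quantitative form of the two-component identifiability theorem of Bordes et al. (2006) and Hunter et al. (2007).

**Lemma 2.** *Let the weights $(p,q)$ satisfy $\min(p,q,|p-q|)\ge\kappa>0$. For $\alpha\neq\alpha'$ in $\mathbb R^2$, put $\eta=\max_j|\alpha_j-\alpha_j'|$ and $S=\max_{j,l}|\alpha_j-\alpha_l'|$. Then, for $f\in\mathcal F$ and $\eta\le\ell\le S$,*
$$A(\eta)^2\le C_\kappa\big\{\|f^*\operatorname{Im}(m_\alpha\bar m_{\alpha'})\|^2+\eta\ell\Lambda(1/\ell)\big\}.$$

*Proof.* Set
$$z_1=\alpha_1-\alpha_1',\quad z_2=\alpha_2-\alpha_2',\quad z_3=\alpha_1-\alpha_2',\quad z_4=\alpha_2-\alpha_1',$$
and $z=z_1+z_2=z_3+z_4$. For a mixture $F$ as above, let $O_i=F(\cdot-z_i)-F(\cdot+z_i)$ and
$$\mathcal OF=p^2O_1+q^2O_2+pq(O_3+O_4).$$
Then $(\mathcal OF)^*=2iF^*\operatorname{Im}(m_\alpha\bar m_{\alpha'})$. Also $\|O_i\|=A_F(2z_i)$, and both $\|O_1+O_2\|$ and $\|O_3+O_4\|$ are at most $2A_F(z)$. Thus $\|\mathcal OF\|\le2A_F(\eta)$.

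Let $s_0=\ell/100$. Write $f=F+F_1$, where $F$ and $F_1$ come from the restrictions of $\nu$ to $(0,s_0]$ and $(s_0,\infty)$. The increment of $1_{[-s,s]}$ at lag $\eta$ is supported on a set of measure at most $2\eta$. The sets for $s$ and $t$ are disjoint unless $|s-t|\le\eta$. By (A.1),
$$A_{F_1}(\eta)^2\le2\eta\,(\nu\otimes\nu)\{s,t>s_0,\ |s-t|\le\ell\}\lesssim\eta\ell\Lambda(1/\ell).$$
By the triangle inequality, it now suffices to prove $\|\mathcal OF\|\gtrsim A_F(\eta)$ for the central part $F$.

Let $N=\sqrt2\|F\|$, so that $A_F\le N$, and $\|O_i\|=N$ when $|z_i|\ge s_0$. The inner product
$$\langle O_i,O_l\rangle=2\{H_F(z_i-z_l)-H_F(z_i+z_l)\}$$
is nonnegative if $z_iz_l\ge0$. It vanishes if $|z_i|$ and $|z_l|$ differ by more than $2s_0$.

Consider the indices $i$ for which $|z_i|$ is linked to $S$ through the four numbers $|z_l|$ by steps of length at most $2s_0$. They satisfy $|z_i|\ge S-6s_0$, and their terms in $\mathcal OF$ are orthogonal to the remaining terms. If these $z_i$ all have one sign, then $\|\mathcal OF\|\ge\kappa^2N$.

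Otherwise one of them is at least $S-6s_0$ and another is at most $-S+6s_0$. Since $z=z_1+z_2=z_3+z_4$ and every $|z_l|\le S$, this forces $|z|\le6s_0\le0.06S$. Three cases remain.

(a) *$\min(|z_3|,|z_4|)<S/4$.* Then $|z_3|,|z_4|\le0.31S$ and $|z_1|,|z_2|\ge0.94S$. The two pairs of terms are orthogonal, so $\|\mathcal OF\|\ge|p^2-q^2|N$.

(b) *$\min(|z_1|,|z_2|)<S/4$.* The pairs are again orthogonal, and the inner product formula gives $\|O_3+O_4\|^2=2A_F(z)^2$. Thus both $\|p^2O_1+q^2O_2\|$ and $\|O_1+O_2\|$ are $\lesssim\|\mathcal OF\|$. As $p\neq q$, so is $\max(\|O_1\|,\|O_2\|)=A_F(2\eta)$.

(c) *All $|z_i|\ge S/4$.* Now $\|O_1+O_2\|$ and $\|O_3+O_4\|$ both equal $V=\sqrt2A_F(z)\le2N$. Hence
$$\|\mathcal OF\|\ge\|p^2O_1+q^2O_2\|-pqV=\{(p^2-q^2)^2N^2+p^2q^2V^2\}^{1/2}-pqV\gtrsim N.\qquad∎$$

### A.2 Proof of Proposition 1

Monotone maps from $[0,1]$ to $[0,1]$ have $L_2$ entropy $O(1/\epsilon)$ at radius $\epsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). This handles the restriction of $\mathcal F$ to $[0,1]$.

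On $[2^j,2^{j+1}]$, $j\ge0$, we have $f\le2^{-j}$. The entropy there at radius $\epsilon2^{-j/4}$ is therefore $O(2^{-j/4}/\epsilon)$, and is zero for large $j$. Summing shows that $\mathcal F$ has entropy $O(1/\epsilon)$.

Take $\epsilon=n^{-1/3}$, an $\epsilon$-net in $\mathcal F$ and an $\epsilon^2$-net in $\Theta$. Their product has log-cardinality $O(n^{1/3})$. Since $A(h)^2\lesssim|h|$, it contains a point with $\mathcal E\lesssim\epsilon$. Over this product, minimize the empirical mean of
$$\|g_{\theta',f'}(\cdot\mid x)\|^2-2g_{\theta',f'}(y\mid x).$$

After subtraction of its value at the truth, this contrast is bounded, has mean $\mathcal E^2=\mathcal E^2(\theta',f')$, and has second moment at most $16M\mathcal E^2$. Apply Bernstein's inequality and a union bound. With probability at least $1-2e^{-t}$, every empirical mean is within $\mathcal E^2/2+C(n^{1/3}+t)/n$ of its expectation. Integrating over $t$ proves the first claim.

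For (2), note that $(2\delta_1-1)A\le A_g\le A$. Let $v=\tilde\beta-\beta$, and let $x,x'$ be independent copies of the covariate. The triangle inequality gives $E_{x,x'}A_g(v^T(x-x'))^2\le4\mathcal E^2$. By Condition 1, $|v^T(x-x')|\ge c|v|$ with probability at least $c$, for some $c>0$ not depending on $v$. Monotonicity and subadditivity give $A(|v|)\lesssim\mathcal E$. Finally, $\|\tilde g-g\|\le\mathcal E+A(C|v|)\lesssim\mathcal E$. ∎

### A.3 The stochastic terms

Assume Condition 2. The variables $\varepsilon_l=y_l-\beta^Tx_l$ have density $g$ and are independent of the $x_l$. With $v=\beta-\beta'$,
$$G_{\beta'}=g^*c_v+\xi_v,\qquad c_v(\omega)=Ee^{i\omega v^Tx},$$
where $\xi_v$ is centered. Let $N_j(\theta')$ be $T_j(\theta')$ with $G_{\beta'}$ replaced by $\xi_v$. Define
$$Z=n^{1/2}\sup_{b>0}\sup_{|v|\le1/b}b^{-1/2}\|\xi_v\|_{[0,b]},\qquad Z_j=n^{1/2}\sup|N_j(\theta')|,$$
where the last supremum is over $|v|\le1/b_j$ and $\max_l|\alpha_l-\alpha_l'|\le1/b_j$.

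**Lemma 3.** *$EZ^2\lesssim1$ and $\sup_jEZ_j^2\lesssim1$.*

*Proof.* For a real function $w$ with $|w|\le1$, let $\xi^w$ be the centered version of $n^{-1}\sum_lw(x_l)e^{i\omega\varepsilon_l}$. We first show that
$$E\sup_{b>0}b^{-1}\|\xi^w\|_{[0,b]}^2\lesssim n^{-1}.\tag{A.2}$$
It suffices to treat $b=2^{-j}$, $|j|\le m$, uniformly in $m$.

Let $\Gamma$ be the signed measure with Fourier transform $\xi^w$. For $U$ uniform on $[0,2^m]$, let $\mathcal P_j$ be the partition into intervals $U+2^j(l,l+1]$, $l\in\mathbb Z$. By Plancherel's identity,
$$2^j\|\xi^w\|^2_{[0,2^{-j}]}\lesssim2^{-j}\int\Gamma((t,t+2^j])^2\,dt=E_U\sum_{I\in\mathcal P_j}\Gamma(I)^2.$$
Fix $U$. Symmetrization with independent signs $\sigma_l$ gives
$$E\max_j\sum_{I\in\mathcal P_j}\Gamma(I)^2\le4n^{-2}E\max_jV_j,\qquad V_j=\sum_{I\in\mathcal P_j}\Big(\sum_{l:\varepsilon_l\in I}\sigma_lw(x_l)\Big)^2.$$

Condition on the data, and put $V=(\sum_l\sigma_lw(x_l))^2$. Then $V_j$ is the conditional expectation of $V$ given the products $\sigma_l\sigma_{l'}$ for observations in the same cell of $\mathcal P_j$. The partitions are nested, so $(V_j)$ is a martingale. Doob's inequality gives $E\max_jV_j\le2(EV^2)^{1/2}\le2\sqrt3\,n$, which proves (A.2).

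Now expand $e^{i\omega v^Tx}=\sum_{\mathbf l}(i\omega v)^{\mathbf l}x^{\mathbf l}/\mathbf l!$ over multi-indices. Since $|\omega v|\le1$ and $x$ is bounded, (A.2) and Minkowski's inequality give $(EZ^2)^{1/2}\lesssim\sum_{\mathbf l}C^{|\mathbf l|}/\mathbf l!\lesssim1$.

For $Z_j$, condition on the first half of the sample and expand the factors $m_{\alpha'}$. This bounds $|N_j(\theta')|$ by a sum of boundedly many terms of the form
$$\Big|\int_{B_j}\psi(\omega)e^{i\omega s}\xi_v(\omega)\,d\omega\Big|.$$
Here $|s|\le2/b_j$, $\|\psi\|_{B_j}\le1$, and $\psi$ does not depend on $\theta'$. For any such $\psi$, Plancherel's identity and $g\le M$ give $E|\int_{B_j}\psi\xi^w|^2\le2\pi M/n$. Expanding in powers of $\omega s$ and $\omega v$, which are bounded on $B_j$, finishes the proof as before. ∎

### A.4 Proof of Theorem 1: the upper bound

Write $p+qe^{iu}=r(u)e^{i\{qu+\phi(u)\}}$, where $r\ge p-q$ and $\phi$ is odd and real analytic. Differentiation gives
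$$\dot\phi(u)=-\frac{pq(p-q)(1-\cos u)}{r(u)^2}.\tag{A.3}$$
Since $p>q$, we also have $\phi(u+2\pi)=\phi(u)-2\pi q$. The maximum in the theorem equals $\rho=\rho_n(D)$.

**Step 1: reduction.** Let
$$W=1+n^{1/3}\mathcal E+Z+\Big(\sum_{j\ge0}2^{-j}Z_j^2\Big)^{1/2}.$$
Then $EW^2\lesssim1$. Since $g^*\bar m_\alpha$ is real, (2) gives $Q(\hat\theta)\le Q(\theta)\lesssim W$. The rest of the argument is deterministic.

Put $\theta'=\hat\theta$, $v=\beta-\beta'$ and $\Delta'=\alpha_2'-\alpha_1'$, and take $\eta,S$ as in Lemma 2. The first two terms of $Q$, together with (2), give
$$A(|v|)+\|f^*\operatorname{Im}(m_\alpha\bar m_{\alpha'})\|\lesssim Wn^{-1/3}.\tag{A.4}$$
By (3), $\|\hat f-f\|\lesssim\mathcal E+A(\eta)$. It is thus enough to prove
$$A(\eta)\lesssim W(n^{-1/3}+\rho).\tag{A.5}$$
Let $C_1\ge1$ be a constant to be chosen. If $\eta\le C_1|v|$, then (A.4) implies (A.5). We therefore assume $|v|<\eta/C_1$.

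The phase of $m_\alpha\bar m_{\alpha'}$ is
$$\Phi_0(\omega)=a_0\omega+\phi(\omega\Delta)-\phi(\omega\Delta'),\qquad a_0=p(\alpha_1-\alpha_1')+q(\alpha_2-\alpha_2'),$$
and $|a_0|\le\eta\le|a_0|+|\Delta-\Delta'|$.

Suppose that $|\Delta-\Delta'|\le\eta/(4+4\|\dot\phi\|_\infty)$. Then $\eta\omega/2\le|\Phi_0(\omega)|\le5\eta\omega/4$ for $\omega>0$. Hence (A.4) gives $\eta^2\Lambda(1/\eta)\lesssim W^2n^{-2/3}$, and Lemma 2 with $\ell=\eta$ gives (A.5).

In the remaining case,
$$|\Delta-\Delta'|\asymp\eta,\qquad S\asymp D_*:=\max(|\Delta|,|\Delta'|)\in[D_1,D_2].$$
By Lemma 2 with $\ell=S$, we need only bound $\eta S\Lambda(1/S)$.

**Step 2: the phase at low frequencies.** For a small constant $c$ and $0<\omega\le c/S$, we have
$$g^*c_v\bar m_{\alpha'}=f^*Re^{i\Phi},\qquad R\asymp1,\qquad\Phi=\Phi_0+\arg c_v,\qquad|\Phi|,|\Phi_0|\le1.$$
On this range $\arg c_v$ is an odd power series in $\omega|v|$, with coefficients bounded geometrically, uniformly in the direction of $v$. Therefore $\Psi(\omega)=\Phi(\omega)/\omega$ satisfies
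$$\dot\Psi(\omega)=\int_{\Delta'}^{\Delta}s\,\ddot\phi(\omega s)\,ds+O(|v|^3\omega).$$
By (A.3), $-s\ddot\phi(\omega s)\asymp s^2\omega$ if $c$ is small. Put $\tau=\eta S^2$. Then $|\int_{\Delta'}^\Delta s^2ds|\asymp\tau$, whereas $|v|^3\le\tau/C_1^3$. Choose $C_1$ so large that $\dot\Psi$ has constant sign and $|\dot\Psi(\omega)|\asymp\tau\omega$.

If $\omega_0$ minimizes $|\Psi|$ on $[0,c/S]$, it follows that
$$|\Psi(\omega)|\asymp|\Psi(\omega_0)|+\tau|\omega^2-\omega_0^2|.$$
Call a band $B_j\subset(0,c/S]$ *good* if $\omega_0\notin(b_j/2,4b_j)$. On a good band, $\sin\Phi$ has constant sign, and $|\sin\Phi|\asymp s_j$ for some number $s_j\gtrsim\tau b_j^3$.

At most three bands in $(0,c/S]$ fail to be good, and they are consecutive. By the doubling bound of Lemma 1, their contribution to $\Lambda$ is dominated by that of the bands below them. Applying the doubling bound once more at the upper end, we obtain
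$$\Lambda(1/S)\lesssim\sum_{j\text{ good}}\lambda_j,\qquad\lambda_j=\int_{B_j}\omega^2f^*(\omega)^2\,d\omega\lesssim\min(b_j,b_j^3).\tag{A.6}$$

**Step 3: the case $D_*\ge n^{-1/6}$.** On a good band, $|v|\le S\le1/(2b_j)$. The third term of $Q$ and the definition of $Z$ then give $s_j^2\|f^*\|_{B_j}^2\lesssim W^2b_j/n$. Consequently
$$\lambda_j\lesssim\min\Big(b_j^3,\frac{W^2}{n\tau^2b_j^3}\Big).$$
Summing the two geometric series on either side of the crossing point gives
$$\eta S\Lambda(1/S)\lesssim\frac{\eta SW}{n^{1/2}\tau}=\frac{W}{n^{1/2}S}\asymp W\rho_n(D_*)^2\le W\rho^2.$$

**Step 4: the case $D_*<n^{-1/6}$.** Here $\eta\le S\lesssim D\le n^{-1/6}$. Let $j\ge0$ be good, and put $e_j=\|\tilde g^*-g^*\|_{B_j}$. We have $\operatorname{Re}(g^*\bar m_{\alpha'})=f^*|m_\alpha m_{\alpha'}|\cos\Phi_0$, and $\sin\Phi$ has constant sign on $B_j$. So, for some constants $c',C'>0$,
$$\Big|\int_{B_j}\operatorname{Re}(\tilde g^*\bar m_{\alpha'})\,f^*R\sin\Phi\,d\omega\Big|\ge s_j\|f^*\|_{B_j}\big(c'\|f^*\|_{B_j}-C'e_j\big).$$
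Thus either $\|f^*\|_{B_j}\lesssim e_j$, or $\|\tilde g^*\|_{B_j}\asymp\|f^*\|_{B_j}$ and
$$s_j\|f^*\|_{B_j}\lesssim|T_j(\theta')|+|N_j(\theta')|\lesssim2^{j/2}Wn^{-1/2}.$$
Since $2^j=b_j/b_0$, in both cases
$$\lambda_j\lesssim b_j^2e_j^2+\min\Big(b_j,\frac{W^2}{n\tau^2b_0b_j^3}\Big).$$
The terms with $j<0$ in (A.6) sum to $O(b_0)$. Also $\eta Sb_j^2\le1$ on good bands, and $\sum_je_j^2\lesssim\mathcal E^2$. Therefore
$$\eta S\Lambda(1/S)\lesssim\mathcal E^2+S^2b_0+W^{1/2}\eta^{1/2}(nb_0)^{-1/4}\lesssim\mathcal E^2+WD^{4/5}n^{-1/5}.$$
The last term is $W\rho^2$. This proves (A.5) in all cases. ∎

### A.5 Proof of Theorem 1: the lower bound

We use two standard facts.

First, the minimax $L_1$ risk for nonincreasing densities on $[0,L]$ bounded by $H$, with fixed $HL\ge3$, is $\gtrsim n^{-1/3}$ (Birgé, 1987). For fixed $\theta$, our data can be simulated from a direct sample from $f$. By reflection and the Cauchy–Schwarz inequality, for any weights,
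$$R_n(\{\theta\},\mathcal F)\gtrsim n^{-1/3}.\tag{A.7}$$

Second, suppose that two single-observation laws have $\chi^2$ divergence at most $1/n$. Then the minimax risk is at least a universal constant times the distance between their targets (Tsybakov, 2009, Theorem 2.2). We take $\beta=0$ in all the constructions below.

**Step 1: two separations.** We claim that there are $0<u'<u\le2u'$ with
$$\phi(u)=\phi(u')-\pi,\qquad u\dot\phi(u)=u'\dot\phi(u').\tag{A.8}$$
The function $\phi$ is a decreasing homeomorphism of $\mathbb R$, and $\phi(u+2\pi)=\phi(u)-2\pi q$. The first equation therefore defines a homeomorphism $u=U(u')$ with $0<U(u')-u'\le C$.

Let $j$ be a large integer. By (A.3), the continuous function $U(u')\dot\phi(U(u'))-u'\dot\phi(u')$ is nonpositive at $u'=2\pi j$ and nonnegative at $u'=U^{-1}(2\pi j)$. A zero between these points proves the claim.

For $h>0$, let $\mu$ be the law of $hX$, where $X$ equals $-qu$ with probability $p$ and $pu$ with probability $q$. Define $\mu'$ in the same way from $u'$. These are mean-zero mixing distributions with separations $hu$ and $hu'$.

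**Step 2: two ripples that cancel.** Let $w\ge h$. Let $\psi$ be smooth, even and compactly supported, with $|\psi^{(j)}|\lesssim w^{-j}$ for $j\le4$. Put $\kappa_u=u\dot r(u)/r(u)$. Then
$$Ee^{-iX}=r(u)e^{-i\phi(u)},\qquad E(Xe^{-iX})=r(u)e^{-i\phi(u)}\{i\kappa_u+u\dot\phi(u)\}.$$
With $\psi_u=(\psi+ih\kappa_u\dot\psi)/r(u)$, Taylor's formula gives
$$\{(e^{i\cdot/h}\psi_u)*\mu\}(t)=e^{it/h}e^{-i\phi(u)}\{\psi(t)-hu\dot\phi(u)\dot\psi(t)\}+O(h^2/w^2).$$
By (A.8), the main term changes sign when $(u,\mu)$ is replaced by $(u',\mu')$. The same expansion holds with $i\psi+h\dot\psi$ in place of $\psi$. Hence the functions
$$\Omega_u(t)=h\frac d{dt}\operatorname{Im}\{e^{it/h}\psi_u(t)\}$$
satisfy
$$\Omega_u*\mu+\Omega_{u'}*\mu'=O(h^2/w^2).\tag{A.9}$$
Each $\Omega_u$ is even, has integral zero and is supported in the support of $\psi$. Moreover $|\dot\Omega_u|\lesssim1/h$ and $\Omega_u(t)=\psi(t)\cos(t/h)/r(u)+O(h/w)$.

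Let $\bar\mu$ be the average of $\mu$ and its reflection, and define $\bar\mu'$ likewise. For a base density $f_0$ and an amplitude $a>0$, set
$$f_1=f_0*\bar\mu'+a\Omega_u,\qquad f_2=f_0*\bar\mu-a\Omega_{u'}.\tag{A.10}$$
The observed densities $g_1=f_1*\mu$ and $g_2=f_2*\mu'$ differ by
$$g_1-g_2=f_0*(\bar\mu'*\mu-\bar\mu*\mu')+a(\Omega_u*\mu+\Omega_{u'}*\mu').\tag{A.11}$$
The signed measure in the first term annihilates polynomials of degree at most two.

**Step 3: a slope to carry the ripples.** Fix a smooth even density $K$ supported on $[-1,1]$ and positive on $(-1,1)$. Put $K_w=w^{-1}K(\cdot/w)$ and $L=\max(2,1/M)\max(1,w)$. Let $\gamma_L$ be the Cauchy density with scale $L$. Take
$$f_0=\frac1{4L}1_{[-L,L]}*K_w+\frac12\gamma_L,\qquad\psi(t)=K\Big(\frac{2(|t|-L)}w\Big),\qquad a=\frac{c_2h}{Lw}.$$
We first choose the constant $c_2$ small, and then require $h/w$ to be below a sufficiently small constant.

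Both $f_0*\bar\mu$ and $f_0*\bar\mu'$ belong to $\mathcal F$. For the first summand of $f_0$, monotonicity follows by differentiation, since $w+uh\le L$. For the second, let $0\le s\le L/4$. Then $\gamma_L(t-s)+\gamma_L(t+s)$ is even, concave on $[-s,s]$ and decreasing on $[s,\infty)$.

On the positive part of the support of $\psi$, both convolutions have slope at most $-c/(Lw)$. The ripples have slope $O(c_2/(Lw))$ and vanish near zero. Hence $f_1,f_2\in\mathcal F$. Also $g_2\gtrsim\gamma_L$.

By (A.9), (A.11) and Taylor's formula,
$$|g_1-g_2|(t)\lesssim(h/w)^3L^{-1}1\{||t|-L|\le2w\}+(h/L)^3\gamma_L(t).$$
It follows that $\chi^2(g_1,g_2)\lesssim(h/w)^6\min(w,1)$.

Further, $\|f_0*(\bar\mu-\bar\mu')\|\lesssim(h/w)^2w^{1/2}/L$, while $a\|\Omega_u+\Omega_{u'}\|\asymp aw^{1/2}$. Therefore
$$\|f_1-f_2\|\gtrsim h/(Lw^{1/2}).$$

**Step 4: the scales.** The interval $[D_1,D_2]$ contains an interval $[s,2s]$ that contains $D$. Take $h=s/u'$. Then both separations are admissible, and $h\asymp D$.

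If $nh<1$, then $\rho\lesssim n^{-1/2}$ and (A.7) suffices. Otherwise take
$$w=C_0\min(h^{6/5}n^{1/5},\,hn^{1/6})$$
with $C_0$ a large constant. Then $h/w\le1/C_0$ and $n\chi^2\lesssim C_0^{-5}$. Finally, $h/(Lw^{1/2})\asymp\rho_n(h)\asymp\rho$. Together with (A.7), this proves the lower bound. ∎

### A.6 Proofs of Theorems 2 and 3

Let $f_0$ be normal. Let $\mu_1,\mu_2$ be probability measures on $[-Ch,Ch]$, $h\le1$, whose moments of order less than $m$ agree. Taylor's formula gives the usual moment matching bound
$$\int\frac{\{f_0*(\mu_1-\mu_2)\}^2}{f_0*\mu_2}\lesssim h^{2m}.\tag{A.12}$$
The ripples below tend to zero uniformly and are supported in a fixed compact set. They therefore change such denominators only by bounded factors.

*Proof of Theorem 2(i).* Use (A.10) with the normal $f_0$, $w=1$ and $a=c_2h$. Choose a fixed $\psi$ that vanishes near zero and has $\psi(t_0)=1$.

For small $c_2$ and $h$, both densities lie in $\mathcal N$. Unimodality follows as in Step 3 above, because $f_0$ is concave near zero. By (A.9), (A.11) and (A.12), $\chi^2(g_1,g_2)\lesssim h^6$. Choose $h\asymp n^{-1/6}$ with $n\chi^2\le1$ and $t_0/h\in2\pi\mathbb Z$. Then $f_1(t_0)-f_2(t_0)\asymp h$. ∎

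*Proof of Theorem 2(ii).* Choose integers $z_1=1,z_2,\dots,z_k$ that are congruent to $1$ modulo $4$, alternate in sign, and satisfy $|z_{j+1}|\ge2|z_j|$. Define weights by
$$\delta_j\propto\Big\{z_j\prod_{l\ne j}(z_l^2-z_j^2)\Big\}^{-1}.\tag{A.13}$$
They are positive. A divided difference at $k$ points annihilates polynomials of degree at most $k-2$. Hence $\sum_j\delta_jz_j^m=0$ for every positive odd $m<2k-1$.

For $j\ge2$ we have $\delta_j/\delta_1\asymp|z_j|^{3-2j}\prod_{l<j}z_l^2$, with constants depending only on $k$. We can therefore choose the $z_j$ successively so that $\delta_1\delta_{j+1}\le\delta_j^2/4$ for all $j<k$. Then $\delta_1\ge3/4$. Moreover, the products $\delta_j\delta_l$ with $j\le l$, ordered first by $l$ and then by $j$, decrease by a factor of at least four at each step. They thus satisfy no nontrivial linear relation with integer coefficients in $[-2,2]$.

To check identifiability, suppose $(\theta,f)$ and $(\theta',f')$ give the same law. Then $(\beta-\beta')^Tx$ is almost surely constant, so $\beta=\beta'$. Next, $m_\alpha\bar m_{\alpha'}$ is real near zero, and hence everywhere by analyticity. As in Hunter et al. (2007), the measure with masses $\delta_j\delta_l$ at the points $\alpha_j-\alpha_l'$ is then symmetric. In particular,
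$$\sum_{j,l}\delta_j\delta_l\operatorname{sgn}(\alpha_j-\alpha_l')=0.$$
The coefficient of each $\delta_j^2$ must vanish. Thus $\alpha=\alpha'$, and so $f=f'$.

For the lower bound, let $\mu_\pm$ put mass $\delta_j$ at $\pm\pi hz_j/2$. With $\psi,w$ as in Step 2 of Section A.5, put $\psi_1=i\psi+h\dot\psi$ and
$$f_\pm(t)=f_0(t)\pm a\operatorname{Im}\{e^{it/h}\psi_1(t)\}=f_0(t)\pm ah\frac d{dt}\{\psi(t)\sin(t/h)\}.$$
Since $z_j\equiv1\pmod4$,
$$f_+*\mu_+-f_-*\mu_-=f_0*(\mu_+-\mu_-)+a\operatorname{Im}\big[-ie^{it/h}\{\psi_1*(\mu_+-\mu_-)\}\big].$$
The moments of $\mu_+$ and $\mu_-$ agree below order $2k-1$. If $\psi$ is supported on two intervals of length $O(w)$ within a fixed compact set, and $a\to0$, we obtain
$$\chi^2\lesssim h^{4k-2}+a^2w(h/w)^{4k-2}.\tag{A.14}$$
Take $\psi,w,a$ as in part (i). Choose $h\asymp n^{-1/(4k-2)}$ with $n\chi^2\le1$ and $t_0/h\in2\pi\mathbb Z$. Then $f_\pm\in\mathcal N$, and the two densities differ by order $h$ both at $t_0$ and in $L_2$. ∎

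*Proof of Theorem 3.* The choice $(z_1,z_2)=(1,-3)$ in (A.13) gives the weights $(3/4,1/4)$, so (A.14) holds for them with $k=2$. Take a centered normal $f_0$ with $f_0(0)\le M/2$, and set
$$w=h^{2/7},\qquad\psi(t)=K((|t|-1)/w),\qquad a=c_2h/w.$$
The ripple has total variation $O(aw/h)=O(c_2)$, so $f_\pm\in\mathcal V$ for small $c_2$ and $h$. By (A.14), $\chi^2\lesssim h^6+h^8w^{-7}=2h^6$. Taking $h$ to be a small multiple of $n^{-1/6}$ gives
$$\|f_+-f_-\|\asymp aw^{1/2}\asymp h^{6/7}\asymp n^{-1/7}.\qquad∎$$

### A.7 Proof of Theorem 4

The lower bound is (A.7). For the upper bound, write $p=\delta_1(x)$ and $q=\delta_2(x)$, and put
$$\eta=|\theta-\tilde\theta|,\qquad z_j(x)=(\beta-\tilde\beta)^Tx+\alpha_j-\tilde\alpha_j.$$
Let $m_x(\omega)=\sum_j\delta_j(x)e^{i\omega(\beta^Tx+\alpha_j)}$, and define $\tilde m_x$ in the same way from $\tilde\theta$. Put $I_x=\operatorname{Im}(m_x\overline{\tilde m_x})$. Since $f^*$ and $\tilde f^*$ are real,
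$$\|f^*I_x\|\le e_x:=\|f^*m_x-\tilde f^*\tilde m_x\|,\qquad E_xe_x^2=2\pi\mathcal E^2.$$
Taylor's formula gives $I_x(\omega)=\omega P_t(x)+O(\omega^2\eta^2)$, where $t=\cos(\omega\Delta)$ and
$$P_t(x)=(p^2+pqt)z_1(x)+(q^2+pqt)z_2(x).$$

Suppose that $P_t(x)=0$ almost surely for some $t\in[-1,1]$. As $x$ has a density, analyticity gives $P_t\equiv0$ on $\mathbb R^d$. Along every ray from the origin on which $\zeta^Tx\to\infty$, the weight $q$ decays exponentially, so $z_1(x)\to0$. The affine function $z_1$ therefore vanishes identically. Opposite rays give $z_2\equiv0$, and so $\eta=0$.

By homogeneity and compactness, $E_xP_t(x)^2\gtrsim\eta^2$, uniformly in $t\in[-1,1]$. If $\eta>0$, it follows that $E_xI_x(\omega)^2\gtrsim\omega^2\eta^2$ for $0\le\omega\le c/\eta$. Hence
$$\eta^2\Lambda(c/\eta)\lesssim\mathcal E^2.$$

Put $\eta_x=\max_j|z_j(x)|$. By Condition 1, $\eta_x\asymp\eta$ on a set of probability bounded away from zero. By Condition 3, for a small fixed $\kappa>0$, the inequality $\min(p,q,|p-q|)\ge\kappa$ holds on at least half of this set. Markov's inequality now provides one $x$ with both properties and with $e_x\lesssim\mathcal E$.

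At this $x$, Lemma 2 with $\ell=\eta_x$ and the doubling bound of Lemma 1 give $A(\eta_x)\lesssim\mathcal E$. This bound is trivial if $\eta=0$. Finally,
$$\kappa\|f^*-\tilde f^*\|\le\|(f^*-\tilde f^*)\tilde m_x\|\lesssim e_x+A(\eta_x)\lesssim\mathcal E,$$
and Proposition 1 completes the proof. ∎
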